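# Spectral Verification: Degrees of Freedom Control the Generalization Error of Stable Deep Networks but Not Their Compressibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral analyses of deep learning explain generalization in two steps: a network whose hidden covariance matrices have few degrees of freedom can be compressed, and a small network generalizes. The known bounds of this kind grow with the width or contain a product of layer norms, which is typically exponential in the depth. We replace this product by the actual Lipschitz constant from each layer to the output, and show that generalization survives while compression fails.

We introduce *spectral verification*, which prunes a network into a small device that checks a proposed computation. It yields a generalization error bound for the uncompressed network in terms of the empirical degrees of freedom. The bound contains no width, input dimension, Frobenius norm or product of norms. Its dependence on the degrees of freedom and the margin is optimal up to logarithmic factors.

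In contrast, no compression method can avoid an error factor exponential in the depth. Moreover, stable networks with polynomially many degrees of freedom compute exactly $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$. They cannot all be compressed to polynomial size unless factoring has polynomial-size circuits.

## 1 Introduction

Trained deep networks are highly redundant. The activations of a wide layer often concentrate near a low-dimensional subspace, and pruning methods exploit this to build smaller models. Redundancy is also a leading explanation of why large networks generalize [Arora et al., 2018].

Suzuki et al. [2020a] connected both phenomena to one observable quantity, the *degrees of freedom* of the covariance matrix in each layer. Their spectral pruning method reduces a layer to about that many nodes, and they bounded the generalization error of the result. However, their bound concerns only the pruned network, and it contains a product of Frobenius-type norms over the layers.

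Trained networks are much more stable than such a product suggests [Arora et al., 2018]. Later bounds for the uncompressed network can avoid the product, but they grow with the width or with entrywise weight norms [Suzuki et al., 2020b; Wei and Ma, 2020; Li and Xu, 2026]. The recent width-free bound of Shamir [2026] keeps a product of operator norms and needs weight matrices of small stable rank. Two basic questions thus remain. Is a stable network with few degrees of freedom compressible? Does it generalize?

In this paper, we answer the first question negatively and the second positively. Both answers come from one observation: a few nodes per layer suffice to *check* a proposed sequence of hidden states, even when no small network can *produce* it. Checking is enough for a generalization bound. Our contributions are the following.

- We bound the generalization error of the uncompressed network by its empirical degrees of freedom. All other factors are polynomial in the depth, the largest operator norm, the stability constant and the inverse normalized margin. We prove a lower bound that matches in the degrees of freedom and the margin. For eigenvalue decay $j^{-\beta}$, this identifies the minimax rate $n^{-(\beta-1)/(\beta+1)}$ up to logarithmic factors.
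- We show that the degrees of freedom do not control the compression ability of stable networks. An exponential depth factor in the compression error is unconditionally necessary. When all parameters are polynomial, the computable functions are exactly $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$.

## 2 Model Verification Problem and its Algorithm

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. from a distribution $P$, and write $\|g\|_n^2=\frac1n\sum_i\|g(x_i)\|^2$. A network of depth $L$ is $f=T_L\circ\dots\circ T_1$, where
$$
T_\ell(v)=\eta(W^{(\ell)}v+b^{(\ell)})\quad(\ell<L),\qquad T_L(v)=W^{(L)}v+b^{(L)}\in\mathbb R .
$$
The activation $\eta$ acts elementwise. The input to the $\ell$-th layer is $\phi^{(\ell)}(x)\in\mathbb R^{m_\ell}$, with $\phi^{(1)}(x)=x$. The widths $m_\ell$ are arbitrary.

For $R,\kappa\ge1$, define the *stable model*
$$
\mathcal F(L,R,\kappa)=\{f:\ \|W^{(\ell)}\|_{\rm op}\le R\text{ and }T_L\circ\dots\circ T_\ell\text{ is }\kappa\text{-Lipschitz on }\mathbb R^{m_\ell}\text{ for all }\ell\}.
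$$
The constant $\kappa$ can be exponentially smaller than $R^L$. We call $f$ *$D$-bounded* on a set if $|f(x)|\le D$ and $\|\phi^{(\ell)}(x)\|\le D$ there for all $\ell$.

Let $\hat f\in\mathcal F(L,R,\kappa)$ be a trained network that is $D$-bounded on the training inputs. Its covariance matrices and degrees of freedom are
$$
\hat\Sigma^{(\ell)}=\frac1n\sum_i\phi^{(\ell)}(x_i)\phi^{(\ell)}(x_i)^\top,\qquad
\hat N_\ell(\lambda)=\mathrm{Tr}[\hat\Sigma^{(\ell)}(\hat\Sigma^{(\ell)}+\lambda I)^{-1}].
$$

A *verifier* receives an input $x$ and a *certificate* $z$. It returns a prediction $o(z)$ and an error bar $\mathcal E(x,z)$. We seek a small verifier whose error bar is always valid and, on the training inputs, is small for some certificate. Throughout, $C,C_0,C_1$ denote universal constants, and $C$ may change between occurrences.

### 2.1 Algorithm Description

Fix $\lambda_1,\dots,\lambda_L>0$ and put $k_\ell=4\lceil\max\{1,\hat N_\ell(\lambda_\ell)\}\rceil$.

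**(i) Spectral coordinates.** For $\ell\ge2$, let $U_\ell$ consist of orthonormal eigenvectors of $\hat\Sigma^{(\ell)}$ with eigenvalues above $\lambda_\ell$. Let $U_1$ be the Gram–Schmidt basis of at most $k_1$ training inputs, selected as in Lemma 1. Pad each $U_\ell$ with zero columns until it has $k_\ell$ columns. The certificates are
$$
\mathcal Z=\{(z_1,\dots,z_L):\ z_\ell\in\mathbb R^{k_\ell},\ \|z_\ell\|\le D\}.
$$
The *honest certificate* $z(x)$ has components $U_\ell^\top\phi^{(\ell)}(x)$.

For $\ell<L$, define the defect $\Delta_\ell(z)=\|T_\ell(U_\ell z_\ell)-U_{\ell+1}z_{\ell+1}\|$. Consecutive terms of the sequence $T_L\circ\dots\circ T_\ell(U_\ell z_\ell)$ differ by at most $\kappa\Delta_\ell(z)$. Hence, for all $x$ and $z$,
$$
|\hat f(x)-T_L(U_Lz_L)|\le\kappa\|x-U_1z_1\|+\kappa\sum_{\ell<L}\Delta_\ell(z).\tag{1}
$$

**(ii) Pruned layer tests.** The defect still involves every node, so we prune it. Put $B_\ell=3RD\sqrt{k_\ell+k_{\ell+1}}$. Choose positive weights with $\sum_j\omega_j^2=B_\ell^2$ and
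$$
\omega_j\ge D\|(W^{(\ell)}U_\ell)_{j,:}\|+D\|(U_{\ell+1})_{j,:}\|+|\eta(b^{(\ell)}_j)|.\tag{2}
$$
Let $h_j$ be the $j$-th coordinate of $T_\ell(U_\ell z_\ell)-U_{\ell+1}z_{\ell+1}$, divided by $\omega_j$. Sample nodes $j_1,\dots,j_{s_\ell}$ independently with probabilities $\omega_j^2/B_\ell^2$, and set
$$
\Delta^\sharp_\ell(z)=B_\ell\Big[10\Big(\frac1{s_\ell}\sum_{i=1}^{s_\ell}\tilde h_{j_i}^2\Big)^{1/2}+\frac{C_0\log(4s_\ell)}{\sqrt{s_\ell}}\Big].
$$
Here $\tilde h_j$ is $h_j$ with rounded parameters. Appendix A shows that the weights exist and specifies the rounding.

**(iii) Combination of the tests.** Fix an accuracy parameter $\Gamma\in\mathbb N$. Round the affine function $T_L(U_Lz_L)$ to $o(z)$ with error at most $RD/(2\Gamma)$ on $\mathcal Z$, and put
$$
\mathcal E(x,z)=\kappa\|x-U_1z_1\|+\kappa\sum_{\ell<L}\Delta_\ell^\sharp(z)+\frac{RD}{2\Gamma}.
$$
We call this construction **spectral verification**. No pruned layer feeds into another, so the errors of different layers only add.

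## 3 Verification Accuracy Analysis and Generalization Error Bound

We use the same activation functions as Suzuki et al. [2020a]. They include ReLU and leaky ReLU.

**Assumption 1.** The activation $\eta$ is 1-Lipschitz and satisfies $\eta(au)=a\eta(u)$ for $a>0$.

### 3.1 Approximation Error Analysis

Define
$$
\Lambda=\log\big(2\Gamma\max_\ell k_\ell\big),\qquad
\delta_1=R\kappa\sum_{\ell=1}^L\sqrt{\lambda_\ell\hat N_\ell(\lambda_\ell)} .
$$

**Theorem 1 (Verification accuracy via the degrees of freedom).** *Suppose that Assumption 1 holds, and take $s_\ell=\lceil C_1\Gamma^2\Lambda^2(k_\ell+k_{\ell+1})\rceil$. For any $x_1,\dots,x_n$ on which $\hat f$ is $D$-bounded, some outcome of the sampling has the following properties.*

*(a) $|\hat f(x)-o(z)|\le\mathcal E(x,z)$ for every $x\in\mathbb R^{m_1}$ and every $z\in\mathcal Z$.*

*(b) $\big\|\big(\mathcal E(\cdot,z(\cdot))-LR\kappa D/\Gamma\big)_+\big\|_n\le80\,\delta_1$.*

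*(c) The verifier is determined by at most $k_1$ training inputs and one of at most $\exp(C\Gamma^2\Lambda^3\sum_\ell k_\ell^2)$ codewords. The codebook depends only on $\eta,L,R,\kappa,D,\Gamma$ and $(k_\ell)_\ell$.*

See Appendix A for the proof. The essential point is that (a) holds at every input, although the subspaces were computed from the training data. At an input where the activations leave these subspaces, the error bar may be large, but it remains valid.

### 3.2 Generalization Error Analysis

For $\gamma,t>0$, put
$$
\Gamma=\Big\lceil\frac{4LR\kappa D}{\gamma}\Big\rceil,\qquad
\delta_2^2=\frac1n\Big(\Gamma^2\Lambda^3\sum_{\ell=1}^Lk_\ell^2+k_1\log(n+1)+t\Big).
$$
For labels in $\{\pm1\}$, let $\hat\Psi_\gamma(f)$ be the fraction of training points with $y_if(x_i)\le\gamma$. For a loss $\psi$, let $\Psi$ and $\hat\Psi$ be the expected and training errors.

**Theorem 2 (Generalization error bound of the uncompressed network).** *Suppose that Assumption 1 holds, and fix $L,R,\kappa,D,t$. Each of the following statements holds with probability at least $1-e^{-t}$, simultaneously for all $\gamma>0$, all $\lambda_1,\dots,\lambda_L>0$, and all $\hat f\in\mathcal F(L,R,\kappa)$ that are $D$-bounded on the training inputs.*

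*(a) For binary labels,*
$$
P(Y\hat f(X)\le0)\le\hat\Psi_\gamma(\hat f)+C\Big(\delta_2\sqrt{\hat\Psi_\gamma(\hat f)}+\frac{\delta_1^2}{\gamma^2}+\delta_2^2\Big).
$$

*(b) For a fixed loss $\psi$ with values in $[0,1]$ that is $\rho$-Lipschitz in the prediction,*
$$
\Psi(\hat f)\le\hat\Psi(\hat f)+\rho(\gamma+C\delta_1)+C\delta_2 .
$$

See Appendix B for the proof. The bias $\delta_1$ and the variance $\delta_2$ trade off through $\lambda_\ell$, as they do for spectral pruning, and $\lambda_\ell$ may be chosen after training. Here, however, the left-hand side is the error of the original network, and no pruning has to be carried out. The weight matrices may have full rank, and nothing is assumed about the population covariance.

### 3.3 Optimality of the Bound

We call a network *$(k,\lambda)$-thin* on a set if each layer has at most $k$ designated nodes such that the squared activations of all other nodes sum to at most $\lambda$, for every input in the set. Under any distribution on that set, the eigenvalues after the $k$-th then sum to at most $\lambda$. Hence the degrees of freedom at level $\lambda$ are at most $k+1$.

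**Theorem 3 (Lower bound).** *Let $k\ge2$ and $\Gamma\ge1$ be powers of two, and put $d=\log_2(k^2\Gamma^2)$. Assume $k\ge8d$, and let $0<\lambda<1$. There is a set $S\subset\{\pm1\}^d$ with $|S|\ge k^2\Gamma^2/4$ such that every labeling $S\to\{\pm1\}$ is computed exactly by a ReLU network with*
$$
R=2,\qquad\kappa\le d^C\Gamma,\qquad L\le d^C+\log_2(1/\lambda).
$$
*This network has widths at most $2^{Cd}$. On $\{\pm1\}^d$, it is $d^C$-bounded and $(d^Ck,\lambda)$-thin.*

Take $\lambda=2^{-C'd}$ with a large constant $C'$, so that $\delta_1$ is negligible. By Theorem 2, $k^2\Gamma^2\,\mathrm{polylog}(k\Gamma)$ examples suffice for small constant error on these networks. Since they shatter $S$, every learner needs $\Omega(k^2\Gamma^2)$ examples. Thus the two squares in $\delta_2^2$, and the fact that they multiply, cannot be improved. The bias–variance tradeoff is also optimal.

**Corollary 1 (Minimax rate).** *Fix $\beta>1$ and a sufficiently large integer $c$. Let $R=2$ and $L=\kappa=D=\lceil\log n\rceil^c$. Consider all distributions, in any input dimension, that admit a ReLU network $f\in\mathcal F(L,R,\kappa)$ such that $Yf(X)\ge1$ almost surely, $f$ is $D$-bounded on the support, and the population covariance in each layer has eigenvalues $\mu_j\le D^2j^{-\beta}$. The minimax expected classification error over these distributions is*
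$$
n^{-(\beta-1)/(\beta+1)}
$$
*up to polylogarithmic factors in $n$.*

Both results are proved in Appendix D.

### 3.4 Compression Ability

Spectral pruning attains widths $O(\hat N_\ell\log\hat N_\ell)$ with an error bound of $\sqrt\lambda$ times a factor exponential in the depth. One might expect stability to remove this factor, as it does in Theorem 2. No method achieves this, even with retraining and a different architecture.

**Corollary 2 (The exponential factor is necessary).** *There is $c>0$ such that the following holds for infinitely many $L$, with $\lambda=2^{-L/2}$. There are a sample and a ReLU network $\hat f\in\mathcal F(L,2,1)$ that is $L$-bounded on it and has $\hat N_\ell(\lambda)\le L^2$ for all $\ell$, such that every ReLU network $f^\sharp$ with at most $2^{L^c}$ parameters satisfies*
$$
\|\hat f-f^\sharp\|_n\ge2^{L/5}\sqrt\lambda .
$$

This is also proved in Appendix D. It concerns approximation to high accuracy. At constant accuracy, with all parameters polynomial, Theorem 1 supplies a short description, so counting cannot rule out compression. The remaining obstruction is computational, and it can be identified exactly.

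A sequence of functions $g_d:\{\pm1\}^d\to\{\pm1\}$ belongs to $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$ if there are polynomial-size Boolean circuits $V_d(x,w)$ such that every $x$ has an accepted witness $w$, and every accepted witness has $w_1=g_d(x)$.

**Theorem 4 (What stable networks with few degrees of freedom compute).** *The following are equivalent.*

*(a) The sequence $(g_d)$ belongs to $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$.*

*(b) There are ReLU networks $f_d$, of arbitrary widths, with $g_df_d\ge1$ on $\{\pm1\}^d$, for which one polynomial in $d$ bounds $L,R,\kappa,D$ and the degrees of freedom at level $2^{-d}$ in every layer, under every distribution on $\{\pm1\}^d$.*

*If the witnesses in (a) are unique, the map between any two layers of $f_d$ can also be made $\mathrm{poly}(d)$-Lipschitz.*

See Appendix C for the proof. The network for (a)⇒(b) looks up a witness in a huge table, at an amplitude too small to affect the degrees of freedom. It then amplifies the witness and checks it with a small circuit. If the check fails, a second huge table repairs the answer. This second table makes the network stable, but it is never active on the data, so the covariance matrices do not see it.

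Suppose that every family in (b) could be compressed, on every sample, to circuits of one polynomial size that agree with its sign on three quarters of the sample. The minimax theorem and a majority vote of $O(d)$ circuits would then compute $g_d$ exactly. The converse is immediate. Hence **such compression is always possible if and only if $\mathrm{NP/poly}\cap\mathrm{coNP/poly}=\mathrm{P/poly}$**.

The bits of the sorted prime factorization of an integer have unique witnesses. Thus, even if all layer-to-layer maps are stable, such compression would give polynomial-size circuits for factoring.

## 4 Relation to Existing Work

Table 1 compares Theorem 2 with the closest bounds.

| Bound | Complexity of a layer | Error propagation | Network covered |
|---|---|---|---|
| Bartlett et al. [2017] | $(2,1)$-norm | product of norms | original |
| Arora et al. [2018] | layer cushion (Frobenius norm) | noise stability | compressed |
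| Suzuki et al. [2020a] | degrees of freedom | product of norms | compressed |
| Suzuki et al. [2020b] | spectral decay and a power of the width | product of norms, or stability | original |
| Wei and Ma [2020] | $\sqrt{\text{width}}\times$ Frobenius norm, or $(1,1)$-norm | all-layer margin | original |
| Li and Xu [2026] | width $\times$ effective dimension | inside the effective dimension | original |
| Shamir [2026] | stable ranks of the weights | product of norms | original |
| Theorem 2 | degrees of freedom | stability $\kappa$ | original |

*Table 1: Ingredients of generalization error bounds.*

For example, an orthogonal weight matrix of width $m$ has stable rank $m$. In Theorem 2, it costs only $R=1$ and the degrees of freedom of the data passing through it. Li and Xu [2026] also use feature spectra, but their fully empirical bound requires an additional condition on the feature subspaces.

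Our stability assumption is stronger than the local conditions of Arora et al. [2018] and Wei and Ma [2020], because it also applies away from the training inputs. It is used only through (1). If (1) holds only on a set $\mathcal X_0$, the proof of Theorem 2 still applies, provided that training points outside $\mathcal X_0$ are counted as errors and $P(X\notin\mathcal X_0)$ is added. Neither stability nor small degrees of freedom suffices alone, as noted in Appendix C.1.

Several ingredients have precedents.

- Inequality (1) is in the spirit of the all-layer margin. Treating hidden states as free variables with penalized defects goes back at least to Carreira-Perpiñán and Wang [2014].
- Importance sampling is used to compress networks by Baykal et al. [2019], Suzuki et al. [2020a] and Shamir [2026]. They approximate the output of a layer, whereas we bound its defect from above.
- Lemma 2 is an optimistic-rate inequality like that of Srebro et al. [2010]. We prove it by the margin argument of Langford and Shawe-Taylor [2002].
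- The input layer is handled by sample compression [Littlestone and Warmuth, 1986].
- Theorem 3 uses expander codes [Sipser and Spielman, 1996], nested in the manner of Kumar and Mon [2024] and Cohen and Yankovitz [2024].

## 5 Conclusion

For stable deep networks, the empirical degrees of freedom control the size of a verifier, and through it the generalization error of the uncompressed network. They do not control the size of the smallest approximating network.

We have not determined the optimal polynomial dependence on the depth or evaluated the bound numerically. Our incompressible networks are constructed by hand, and it remains open which properties of training exclude them.

## References

- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
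- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. ICLR, 2019.
- M. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. AISTATS, 2014.
- G. Cohen, T. Yankovitz. Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. CCC, 2024.
- V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.
- V. Kumar, G. Mon. Relaxed local correctability from local testing. STOC, 2024.
- J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS, 2002.
- S. Li, Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.
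- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- M. Sipser, D. Spielman. Expander codes. IEEE Transactions on Information Theory, 1996.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- T. Suzuki, H. Abe, T. Murata, S. Horiuchi, K. Ito, T. Wachi, S. Hirai, M. Yukishima, T. Nishimura. Spectral pruning: Compressing deep neural networks via spectral analysis and its generalization error. IJCAI, 2020a. arXiv:1808.08558.
- T. Suzuki, H. Abe, T. Nishimura. Compression based bound for non-compressed network: unified generalization error analysis of large compressible deep neural network. ICLR, 2020b.
- J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
- C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020.

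# Appendix

## A Proof of Theorem 1

### A.1 Preparation of lemmas

**Lemma 1.** *The inputs defining $U_1$ can be chosen so that, for every $\ell$,*
$$
t_\ell:=\|\phi^{(\ell)}-U_\ell U_\ell^\top\phi^{(\ell)}\|_n\le2\sqrt{\lambda_\ell\hat N_\ell(\lambda_\ell)}.
$$

*Proof.* Let $r_\ell$ be the number of eigenvalues above $\lambda_\ell$. Each contributes more than $1/2$ to $\hat N_\ell(\lambda_\ell)$, so $r_\ell\le2\hat N_\ell(\lambda_\ell)$. Every other eigenvalue satisfies $\mu\le2\lambda_\ell\mu/(\mu+\lambda_\ell)$, so these sum to at most $2\lambda_\ell\hat N_\ell(\lambda_\ell)$. This settles $\ell\ge2$.

Guruswami and Sinop [2012] proved that, for $s\ge r$, every matrix has at most $s$ columns whose span gives squared Frobenius error at most $(s+1)/(s+1-r)$ times the best rank-$r$ squared error. Apply this to the matrix of training inputs with $r=r_1$ and $s=2r_1\le k_1$. ∎

**Lemma 2.** *Let $h_j(v)=\eta(a_j^\top v_1+c_j)-u_j^\top v_2$, where $\|a_j\|+\|u_j\|+|\eta(c_j)|\le1$. Let $Q$ be a distribution on the indices, and let $Q_s$ be the empirical distribution of $s$ independent draws. With probability at least $1/2$, all $v$ with $\|v_1\|,\|v_2\|\le1$ satisfy*
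$$
Qh(v)^2\le96\,Q_sh(v)^2+C\log^2(4s)/s .
$$

*Proof.* Put $r_0=\lceil\log_4(2s)\rceil$ and fix $\theta=2^{-r}$ with $1\le r\le r_0$. Let $\sigma^{-2}=18\log(4s)/\theta^2$. For arbitrary $w$, define
$$
G(w)=\tfrac s2\,Q(|h(w)|>2\theta/3)-s\,Q_s(|h(w)|>2\theta/3).
$$
A Bernoulli variable $\chi$ with mean $p$ satisfies $\mathbb Ee^{-\chi}\le e^{-p/2}$, so $\mathbb Ee^{G(w)}\le1$. By Markov's inequality, $\int e^G\,dN(0,\sigma^2I)\le2r_0$ with probability at least $1-1/(2r_0)$. On this event, the Donsker–Varadhan inequality gives, for all admissible $v$,
$$
\int G\,dN(v,\sigma^2I)\le\frac{\|v\|^2}{2\sigma^2}+\log(2r_0)\le\sigma^{-2}+\log(2r_0).
$$

For $w\sim N(v,\sigma^2I)$, the difference $|h_j(w)-h_j(v)|$ is at most $\sigma$ times the larger absolute value of two standard Gaussians. It exceeds $\theta/3$ with probability at most $4e^{-\theta^2/(18\sigma^2)}=1/s$. Therefore
$$
Q(|h(v)|>\theta)\le2Q_s(|h(v)|>\theta/3)+\frac{C\log(4s)}{\theta^2s}.\tag{3}
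$$
With probability at least $1/2$, this holds for all $r\le r_0$.

We have $|h_j(v)|\le1$, and every number $a\in[0,1]$ satisfies
$$
a^2\le4^{-r_0}+4\sum_{r=1}^{r_0}4^{-r}\mathbf 1\{a>2^{-r}\},\qquad
\sum_{r=1}^{r_0}4^{-r}\mathbf 1\{a>2^{-r}/3\}\le12a^2 .
$$
Multiplying (3) by $4\theta^2$ and summing over $r$ proves the claim. ∎

### A.2 Proof of Theorem 1

**Existence of the weights.** Fix $\ell<L$. At a training input,
$$
\|\eta(b^{(\ell)})\|\le\|\phi^{(\ell+1)}\|+R\|\phi^{(\ell)}\|\le2RD.
$$
Also $\|W^{(\ell)}U_\ell\|_{\rm F}^2\le R^2k_\ell$ and $\|U_{\ell+1}\|_{\rm F}^2\le k_{\ell+1}$. The squares of the right-hand sides of (2) therefore sum to at most $3R^2D^2(k_\ell+k_{\ell+1}+4)<B_\ell^2$, so the weights exist.

**Sampling.** Write $s=s_\ell$ and $v=(z_\ell,z_{\ell+1})/D$. By homogeneity and (2), the functions $h_j$ have the form required in Lemma 2. With $Q(j)=\omega_j^2/B_\ell^2$, we have $\Delta_\ell^2=B_\ell^2Qh^2$.

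Put $\tilde\Delta_\ell=B_\ell(Q_sh^2)^{1/2}$. Its square is an unbiased estimate of $\Delta_\ell^2$. By Markov's inequality,
$$
\|\tilde\Delta_\ell(z(\cdot))\|_n\le2\|\Delta_\ell(z(\cdot))\|_n\le2(Rt_\ell+t_{\ell+1})\tag{4}
$$
with probability at least $3/4$. The second inequality uses $\phi^{(\ell+1)}=T_\ell(\phi^{(\ell)})$ and the $R$-Lipschitz continuity of $T_\ell$. Fix an outcome satisfying both (4) and Lemma 2.

**Rounding.** Let $\bar c_j$ be $c_j$ clipped to $[-1,1]$, and put $e_j=\eta(c_j)-\eta(\bar c_j)\in[-2,2]$. Since $\eta$ is linear on each half-line, on the unit balls we have
$$
h_j(v)=\eta(a_j^\top v_1+\bar c_j)-u_j^\top v_2+e_j .
$$
Define $\tilde h_j$ by rounding each of $a_j,u_j,\bar c_j,e_j$ to a fixed $s^{-1/2}$-net of its range. Then $|\tilde h_j-h_j|\le4/\sqrt s$, and there are at most $(C\sqrt s)^{k_\ell+k_{\ell+1}+2}$ possible functions $\tilde h_j$.

For large enough $C_0$, Lemma 2 now gives, everywhere on $\mathcal Z$,
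$$
\Delta_\ell\le\Delta_\ell^\sharp\le10\tilde\Delta_\ell+\frac{(C_0+40)B_\ell\log(4s)}{\sqrt s}\le10\tilde\Delta_\ell+\frac{RD}{\Gamma}.\tag{5}
$$
The last step holds when $C_1$ is large enough.

**Conclusion.** Part (a) follows from (1) and the first inequality of (5). By (4) and (5), the norm in (b) is at most
$$
\kappa t_1+20\kappa\sum_{\ell<L}(Rt_\ell+t_{\ell+1})\le40R\kappa\sum_\ell t_\ell\le80\delta_1 .
$$

For (c), the logarithm of the number of possible tests $\Delta_\ell^\sharp$ is at most
$$
Cs_\ell(k_\ell+k_{\ell+1})\log(4s_\ell)\le C\Gamma^2\Lambda^3(k_\ell^2+k_{\ell+1}^2).
$$
The function $T_L(U_Lz_L)$ has slope of norm at most $R$ and intercept of absolute value at most $2RD$. Hence $(C\Gamma)^{k_L+1}$ choices of $o$ suffice. Finally, $U_1$ is determined by the selected inputs. ∎

## B Proof of Theorem 2

For parts (a) and (b), respectively, associate with each verifier the $[0,1]$-valued loss
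$$
\bar\psi(x,y)=\mathbf 1\Big\{\max_{z\in\mathcal Z}\,[y\,o(z)-\mathcal E(x,z)]\le0\Big\},
$$
$$
\bar\psi(x,y)=\min\Big\{1,\ \min_{z\in\mathcal Z}\,[\psi(y,o(z))+\rho\,\mathcal E(x,z)]\Big\}.
$$

**A uniform bound over verifiers.** We may assume $k_1\le n/2$, since otherwise the theorem is trivial. Fix $\Gamma$, $(k_\ell)_\ell$, a codeword, and a set $I$ of at most $k_1$ training indices. Conditionally on the examples in $I$, the function $\bar\psi$ is fixed and the other $n'\ge n/2$ examples are i.i.d. Let $\hat\mu$ be the average of $\bar\psi$ over them. By the multiplicative Chernoff bound, with probability at least $1-e^{-u}$,
$$
\mathbb E\bar\psi\le\hat\mu+\sqrt{2\hat\mu u/n'}+2u/n'.
$$
Moreover $\hat\mu\le\hat{\mathbb E}\bar\psi+2k_1/n$, where $\hat{\mathbb E}$ averages over all $n$ examples.

Let $u$ be the logarithm of the codebook size plus $k_1\log(n+1)+\Gamma+\sum_\ell k_\ell+t$. A union bound over all choices shows that, with probability at least $1-e^{-t}$, every verifier satisfies
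$$
\mathbb E\bar\psi\le\hat{\mathbb E}\bar\psi+C\Big(\delta_2\sqrt{\hat{\mathbb E}\bar\psi}+\delta_2^2\Big).\tag{6}
$$

**Application to $\hat f$.** Take the verifier of Theorem 1. By Theorem 1(a), $\bar\psi$ dominates the loss of $\hat f$ at every point. It remains to bound $\hat{\mathbb E}\bar\psi$. Put $e(x)=\mathcal E(x,z(x))$. The choice of $\Gamma$ gives $\|(e-\gamma/4)_+\|_n\le80\delta_1$.

For classification, the honest certificate of a training point satisfies $y\,o-\mathcal E\ge y\hat f-2e$. Therefore
$$
\hat{\mathbb E}\bar\psi\le\hat\Psi_\gamma(\hat f)+\hat{\mathbb E}\mathbf 1\{e>\gamma/2\}\le\hat\Psi_\gamma(\hat f)+C\delta_1^2/\gamma^2 .
$$
For a Lipschitz loss, the same certificate gives
$$
\hat{\mathbb E}\bar\psi\le\hat\Psi(\hat f)+2\rho\,\hat{\mathbb E}e\le\hat\Psi(\hat f)+\rho(\gamma/2+160\delta_1).
$$
Substitute these bounds into (6). For (a), use $2\delta_1\delta_2/\gamma\le\delta_1^2/\gamma^2+\delta_2^2$. For (b), use $\hat{\mathbb E}\bar\psi\le1$, and note that the claim is trivial if $\delta_2>1$. ∎

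## C Proof of Theorem 4

### C.1 Notations and preparation of lemmas

From now on, $\eta$ is ReLU. We set $\operatorname{sgn}0=1$ and $|v|_{\min}=\min_j|v_j|$. The map $\operatorname{clip}(v,c)=\max\{-c,\min\{v,c\}\}$ acts coordinatewise.

A *block* is a network with vector output. It is *$Q$-tame* if its weight matrices have operator norm at most $Q$ and the map between any two of its layers, including input and output, is $Q$-Lipschitz. We use three elementary facts, for $Q\ge2$.

- A composition of a bounded number of $Q$-tame blocks is $Q^{O(1)}$-tame, after adjacent affine maps are merged.
- Any number of $Q$-tame blocks of equal depth, run in parallel on disjoint inputs, form a $Q$-tame block.
- A vector can be carried through any number of layers as $(v_+,v_-)$ by a 2-tame block. We use this to pass inputs along and to equalize depths.

We read $+1$ as true. In a Boolean circuit of size $s$, replace AND, OR and NOT by minimum, maximum and negation. The result is a bias-free block of size $\mathrm{poly}(s)$, which we denote by the same symbol. It is $\mathrm{poly}(s)$-tame, because the maps between circuit levels are 1-Lipschitz in the supremum norm. Induction over the gates gives the *sign rule*: for every real $v$,
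$$
V(v)\ne0\ \Longrightarrow\ \operatorname{sgn}V(v)=V(\operatorname{sgn}v).\tag{7}
$$

**Lemma 3 (Table).** *For every $G:\{\pm1\}^d\to\{\pm1\}^p$, the map*
$$
\mathrm{Tab}_G(v)=|v|_{\min}\,G(\operatorname{sgn}v)
$$
*is computed by a bias-free, $\mathrm{poly}(d+p)$-tame block of depth $O(d)$ and width $O(2^d(d+p))$.*

*Proof.* Use a binary tree of depth $d$ whose nodes hold vectors in $\mathbb R^d$. The root holds the input. If a node at depth $j$ holds $v$, its child $b\in\{\pm1\}$ holds $\operatorname{clip}(v,(bv_{j+1})_+)$. Each tree level takes $O(1)$ layers of operator norm $O(\sqrt d)$.

Suppose that a node at depth $j$ holds an arbitrary $v$. By induction, its descendant along $b_{j+1},\dots,b_{j'}$ holds
$$
\operatorname{clip}\Big(v,\min_{j<i\le j'}(b_iv_i)_+\Big).
$$
On each closed orthant, only one descendant at depth $j'$ can be nonzero, and its content is $\sqrt d$-Lipschitz in $v$. By continuity, the map to all descendants at that depth is $\sqrt d$-Lipschitz everywhere. Distinct nodes have disjoint descendants, so the same holds between any two tree levels.

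For root input $v$, the leaf $x=\operatorname{sgn}v$ holds $|v|_{\min}x$, and all other leaves hold zero. Let each leaf $x$ multiply its first coordinate by $x_1$, take the positive part, and emit this number times $(G(x)_+,G(x)_-)$. This step has operator norm $O(\sqrt p)$. Combine the emitted vectors by a binary tree of coordinatewise maxima, whose level-to-level maps are 1-Lipschitz. Finally, subtract the two halves. ∎

**Lemma 4 (Repair).** *For $0<a\le1$, there is a $\mathrm{poly}(d+p)$-tame block $\mathrm{Rep}_{G,a}(x,w,\sigma)$ on $\mathbb R^d\times\mathbb R^p\times\mathbb R$. It consists of one table and $\mathrm{poly}(d+p)$ other nodes, and has the following properties.*

*(a) If $\sigma\le0$ or $\operatorname{sgn}w=G(\operatorname{sgn}x)$, its output is $\min\{a,|x|_{\min}\}\,G(\operatorname{sgn}x)$.*

*(b) If $x\in\{\pm1\}^d$, $|w|_{\min}\ge a$ and $\sigma\ge a$, every node of the table is zero.*

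*Proof.* Compute $c=\min\{a,|x|_{\min}\}$ and $s=(\min\{c,|w|_{\min},\sigma\})_+$. Output
$$
\operatorname{clip}(w,s)+\mathrm{Tab}_G(\operatorname{clip}(x,c-s))=s\operatorname{sgn}w+(c-s)\,G(\operatorname{sgn}x).
$$
This composes a bounded number of tame blocks, and (a) follows from the identity. In case (b), $s=c=a$, so the bias-free table receives zero. ∎

**Lemma 5 (Hint).** *For $0<\lambda<1$, there is a block with operator norms at most 2 that maps each $x\in\{\pm1\}^d$ to $(x,G(x))$. Its depth is at most $O(d\log(d+p))+\log_2(1/\lambda)$, and it is $(2d+2p,\lambda)$-thin on the cube. Its first output is produced by a separate block that only carries $x$.*

*Proof.* Divide each weight matrix of $\mathrm{Tab}_G$ by a power of two, of size $\mathrm{poly}(d+p)$, so that it becomes a contraction. Feed this table $2^{-q}x$, where $q=\lceil\frac12\log_2(d/\lambda)\rceil$. Each of its layers then has squared norm at most $\lambda$. By homogeneity, its output is $2^{-q'}G(x)$ with $q'=q+O(d\log(d+p))$. Append $q'$ layers that double this vector, and carry $x$ in parallel. ∎

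Lemma 3 computes every Boolean function with polynomial $L,R,\kappa,D$. Lemma 5 computes every Boolean function with polynomial $L,R,D$ and $O(d)$ degrees of freedom at level $2^{-d}$. Hence neither condition alone implies a polynomial sample complexity.

### C.2 Proof of Theorem 4

**(a)⇒(b).** Write $g=g_d$ and $V=V_d$. Choose an accepted witness $G(x)$ for each $x$. Apply Lemma 5 with $\lambda=2^{-d}$, and follow it by
$$
(x,w)\mapsto\mathrm{Rep}_{g,1}(x,w_1,V(x,w)).
$$
By (7), $V(x,w)>0$ implies $\operatorname{sgn}w_1=g(\operatorname{sgn}x)$. Thus, for *all real* $x$ and $w$, Lemma 4(a) shows that the output is
$$
\min\{1,|x|_{\min}\}\,g(\operatorname{sgn}x).\tag{8}
$$
This function is 1-Lipschitz and does not depend on $w$. From any layer of the hint block, the output therefore depends only on the carried copy of $x$, with Lipschitz constant at most 2. The last block is $\mathrm{poly}(d)$-tame, so $\kappa$ is polynomial.

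On the cube, $w=G(x)$ and $V(x,w)=1$, so the repair table is zero by Lemma 4(b). The network is therefore $(\mathrm{poly}(d),2^{-d})$-thin and $\mathrm{poly}(d)$-bounded there.

**Unique witnesses.** In the hint block, replace the layer that doubles amplitude $a$ by the tame block
$$
(x,w)\mapsto\big(x,\ 2\,\mathrm{Rep}_{G,a}(x,w,V(ax,w))\big).
$$
On the cube, $w=aG(x)$ and $V(ax,w)=a$. Hence this block doubles $w$ while its table stays zero.

By uniqueness, (7) and Lemma 4(a), its output never depends on $w$. A run of consecutive such blocks thus computes the same map as the last one alone. Every layer-to-layer map is therefore a composition of at most three $\mathrm{poly}(d)$-Lipschitz maps: the end of one block, a run of complete blocks, and the start of another.

**(b)⇒(a).** Apply Theorem 1 to any nonempty subset of the cube, with $\lambda_\ell=2^{-d}$ and $\Gamma=\lceil8LR\kappa D\rceil$. Then $\delta_1\le\mathrm{poly}(d)\,2^{-d/2}$. For large $d$, Theorem 1(b) gives $\mathcal E(x,z(x))\le1/4$ on at least half of the subset. Repeating on the remainder, we cover the cube with at most $d+1$ verifiers.

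By Theorem 1(a), every $x$ has a verifier and a certificate with $g(x)o(z)-\mathcal E(x,z)\ge1/2$. For the wrong label $y=-g(x)$, every verifier and every certificate give $y\,o(z)-\mathcal E(x,z)\le-1$.

Each verifier has polynomially many parameters of polynomial magnitude, and is polynomially Lipschitz in these parameters and in $z$. Rounding the coordinates of $z$ toward zero on a grid of inverse-polynomial mesh keeps $z$ in $\mathcal Z$ and changes $y\,o-\mathcal E$ by at most $1/8$. A polynomial-size circuit can evaluate this quantity within $1/8$.

Let the witness consist of $y$, the index of a verifier, and a grid point of $\mathcal Z$. Accept when the computed value is positive. Every $x$ has an accepted witness, and every accepted witness has $y=g(x)$. ∎

## D Proof of Theorem 3 and its Corollaries

The construction stores $\Omega(k)$ labels in the weights of each of $k\Gamma^2$ nodes. These nodes only check the hint, so they are zero on the data. Error-correcting codes make a wrong answer detectable at a scale that does not shrink polynomially with $k$.

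Put $h=\log_2k$, $J=k\Gamma^2$ and $r=\log_2J$, so that $d=r+h$. Write an input as $x=(u,\tau)\in\{\pm1\}^r\times\{\pm1\}^h$, where $\tau$ indexes a position in a string of length $k$. Let $n_i=k/2^i$ and $\alpha=2^{-10}/(h(h+2))$. A *parity check* requires the product of certain entries to be $+1$, and $\odot$ is the entrywise product.

### D.1 Preparation of lemmas

**Lemma 6.** *For each $1\le i\le h$, there are at most $n_i/(2h)$ parity checks on $n_i$ positions with the following properties. Each check reads $O(h^2)$ positions, and each position is read at most $h+2$ times. Flipping $s\le\alpha n_i$ entries of a string that satisfies all checks violates at least $s$ checks.*

*Proof.* If $\alpha n_i<1$, take no checks. Otherwise, take $\lfloor n_i/(2h)\rfloor\ge n_i/(4h)$ checks. Let each position pick $h+2$ of them independently and uniformly, with repeated picks counted modulo two.

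Fix $s\le\alpha n_i$ positions and expose their picks in order. Each pick repeats an earlier one with conditional probability at most $4h(h+2)\alpha=2^{-8}$. The probability that at least a quarter of the picks do so is at most $2^{(h+2)s}2^{-2(h+2)s}$. There are at most $2^{hs}$ sets of size $s$, so the total failure probability is at most $\sum_{s\ge1}4^{-s}=1/3$.

Outside this event, at least half of the picks of each such set are alone in their checks among the picks of that set. This gives at least $s$ violations. Each check has expected size at most $4h(h+2)$. By Chernoff's inequality, all sizes are $O(h^2)$ with probability at least $2/3$. ∎

Let $\mathcal C\subset\{\pm1\}^k$ consist of the strings whose dyadic blocks of length $n_i$ satisfy these checks, for all $1\le i\le h$. There are at most $k/2$ constraints in total. Hence $\mathcal C$ is a linear code of dimension at least $k/2$. Choose a set $T$ of at least $k/2$ positions such that restriction is a bijection $\mathcal C\to\{\pm1\}^T$.

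**Lemma 7.** *There is a map $\xi:\{\pm1\}^r\to\{\pm1\}^k$, whose coordinates are distinct parities, such that $\langle\xi(u),\xi(u')\rangle\le k/2$ for $u\ne u'$.*

*Moreover, there is a set $S$ of at least $Jk/4$ inputs with the following property. Every labeling of $S$ has the form $g(u,\tau)=(c_u)_\tau$, with $c_u\in\mathcal C$, where the matrix $Z$ with rows $\zeta(u)=\xi(u)\odot c_u$ satisfies $\|Z\|_{\rm op}^2\le6dJ$.*

*Proof.* Sample $k$ of the $J$ parities without replacement. At any point other than the all-ones vector, half of all parities equal $+1$. By Hoeffding's inequality, the sampled ones sum to more than $k/2$ with probability at most $e^{-k/8}$. Since $Je^{-k/8}<1$ and $\xi(u)\odot\xi(u')=\xi(u\odot u')$, a suitable $\xi$ exists.

Draw the $c_u$ independently and uniformly from $\mathcal C$. Distinct parities are orthogonal, and the law of $c_u$ does not depend on $u$, so $\mathbb EZ^\top Z=JI$. For independent positive semidefinite $k\times k$ matrices $X_u$ of norm at most $B$, the matrix Chernoff inequality [Tropp, 2015, Theorem 5.1.1] gives
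$$
\mathbb E\Big\|\sum_u X_u\Big\|_{\rm op}\le(e-1)\Big\|\sum_u\mathbb EX_u\Big\|_{\rm op}+B\log k .
$$
Taking $X_u=\zeta(u)\zeta(u)^\top$ and $B=k\le J$ yields $\mathbb E\|Z\|_{\rm op}^2\le2dJ$.

By Markov's inequality, at least two thirds of all labelings of $\{\pm1\}^r\times T$ satisfy the required norm bound. By the Sauer–Shelah lemma, a family containing more than half of all labelings of a set shatters at least half of its points. ∎

### D.2 Proof of Theorem 3

Fix a labeling of $S$ and the corresponding codewords from Lemma 7. They define $g$ on the whole cube.

**The witness.** The honest witness is $G(x)=(w^0,\dots,w^h)$. Here $w^0=c_u$, and $w^i$ is the half of $w^{i-1}$ selected by $\tau_i$. Thus $w^i$ has length $n_i$, and $w^h=g(x)$.

Start with the hint block of Lemma 5, scaling the output of its table so that $w^i$ is stored as $n_i^{-1/2}w^i$. Its activations have norm $O(\sqrt d)$ on the cube. We append three blocks, defined for arbitrary real $x$ and $w$.

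**Block 1: local tests.** At level $1\le i\le h$, test that each entry of $w^i$ equals the entry of $w^{i-1}$ selected by $\tau_i$. Also test the checks of Lemma 6 on $w^i$. These are at most $2n_i$ circuits of size $\mathrm{poly}(d)$. Using their real extensions, put
$$
v_i=\frac1{n_i}\sum_{\text{tests }V\text{ at level }i}(1-V(x,w))_+ .
$$
At level 0, use circuits for $\xi_j(u)$ and $\xi_j(u)w_j^0$, for each $j\le k$. Clip their real outputs to $[-1,1]$, and call the results $\tilde\xi_j$ and $\tilde\zeta_j$. Put
$$
\nu=\frac1k\sum_j(2-|\tilde\xi_j|-|\tilde\zeta_j|),\qquad A=4\nu+\sum_{i=1}^hv_i .
$$
The block outputs $x$, $w^h$, $A$, $\tilde\xi/\sqrt k$ and $\tilde\zeta/\sqrt k$.

Implement the circuits in parallel, with all nodes and biases at level $i$ scaled by $n_i^{-1/2}$. The matrix that distributes their inputs has one nonzero entry per row. Each stored witness entry is copied $O(h)$ times with weights at most $\sqrt2$. Each entry of $x$ is copied at most $2n_i$ times with weight $n_i^{-1/2}$ at level $i$. This matrix thus has norm $O(\sqrt h)$. Each average over a level is an affine function of the scaled nodes with slope of norm $O(1)$. Hence Block 1 is $\mathrm{poly}(d)$-tame and has width $k\,\mathrm{poly}(d)$. On honest inputs, its activations have norm $\mathrm{poly}(d)$.

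**Block 2: stored codewords.** For each $u'\in\{\pm1\}^r$, introduce the node
$$
M_{u'}=\Big(4\Big(\frac{\langle\xi(u'),\tilde\xi\rangle}k-1\Big)+1-\frac{\langle\zeta(u'),\tilde\zeta\rangle}k\Big)_+ .
$$
Compute $M=\max_{u'}M_{u'}$ by a binary tree, while carrying $x$, $w^h$ and $A$.

The matrix with rows $\xi(u')$ has orthogonal columns and norm $\sqrt J$. Together with Lemma 7, this shows that the first weight matrix of the block has norm $O(\sqrt{dJ/k})=O(\sqrt d\,\Gamma)$. The other matrices have norm $O(1)$.

Each $M_{u'}$, and hence $M$, is 5-Lipschitz in $(\tilde\xi,\tilde\zeta)/\sqrt k$. The maximum is also 1-Lipschitz from every tree level. So the map from any layer of this block to its output is $O(1)$-Lipschitz.

**Block 3: repair.** Output $\mathrm{Rep}_{g,1}(x,w^h,\sigma)$, where $\sigma=1-3(A+M)/\alpha$. This block is $\mathrm{poly}(d)$-tame.

**Honest inputs.** Let $x$ be in the cube and $w=G(x)$. Then $A=0$ and $M_u=0$. For $u'\ne u$, the argument of $M_{u'}$ is at most $4(\frac12-1)+2=0$. Thus all nodes $M_{u'}$ and their maximum tree are zero. Since $\sigma=1$, the repair table is zero too. The network is therefore $(k\,\mathrm{poly}(d),\lambda)$-thin and $\mathrm{poly}(d)$-bounded on the cube.

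**Arbitrary inputs.** Let $x,w$ be real and suppose $\sigma>0$, so that $A+M<\alpha/3$. Write $(u,\tau)=\operatorname{sgn}x$. Let $e_i$ be the fraction of entries where $\operatorname{sgn}w^i$ differs from the honest string for $(u,\tau)$. By (7),
$$
|\tilde\xi_j-\xi_j(u)|=1-|\tilde\xi_j|,\qquad|\tilde\zeta_j-\xi_j(u)\operatorname{sgn}w_j^0|=1-|\tilde\zeta_j|.
$$
Hence $M_u\ge2e_0-4\nu$, which gives $e_0<\alpha/3$.

Again by (7), the signs violate at most $n_iv_i$ tests at level $i$. A wrong entry at that level comes from a wrong entry at level $i-1$ or from a violated test. So $e_{i-1}<\alpha/3$ implies
$$
e_i\le2e_{i-1}+v_i<\alpha .
$$
Lemma 6 then improves this to $e_i\le v_i<\alpha/3$. By induction $e_h<1$, and so $\operatorname{sgn}w^h=g(\operatorname{sgn}x)$.

Lemma 4(a) now shows that the output is (8) for all real $x$ and $w$. As in Appendix C.2, the Lipschitz constant to the output is at most 2 from the hint block. From Blocks 1–3 it is $\mathrm{poly}(d)$.

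**Normalization.** Every weight matrix has norm at most $\mathrm{poly}(d)\,\Gamma$. Append a carrying layer so that the output matrix has norm $\sqrt2$. Replace each hidden layer with $\|W\|_{\rm op}>2$ by $\eta(2^{-q}(W\cdot+\,b))$ followed by $q=\lceil\log_2\|W\|_{\rm op}\rceil$ layers $\eta(2\,\cdot)$.

This preserves the function, the thinness and the activation bounds. It gives $R=2$ and $\kappa\le\mathrm{poly}(d)\,\Gamma$, and adds $\mathrm{poly}(d)$ layers. The depth bound follows from Lemma 5, and the width bound from Lemma 3. ∎

### D.3 Proof of Corollary 1

Constants in this proof may depend on $\beta$, and $n$ is large. Networks are padded with identity layers to the prescribed depth.

**Upper bound.** Put $k=\lceil n^{1/(\beta+1)}\rceil$ and $\lambda=D^2k^{-\beta}$. In each layer of the true network, the squared norm outside the top $k$ population eigenvectors is at most $D^2$ and has mean $O(\lambda k)$. Also $D^2/n=O(\lambda k)$. By Bernstein's inequality, with probability at least $1-1/n$ its empirical mean is $O(\lambda k\log(Ln))$ in all layers. On this event, $\hat N_\ell(\lambda)=O(k\log(Ln))$.

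Select any network in the model that satisfies this bound, is $D$-bounded on the sample, and has margin at least one there. Apply Theorem 2(a) with $\gamma=1/2$ and $t=\log n$. The error is at most $k^{1-\beta}+k^2/n$ times a polylogarithmic factor, as required.

**Lower bound.** Apply Theorem 3 with $\Gamma=1$, with $k$ the power of two in $[n^{1/(\beta+1)},2n^{1/(\beta+1)})$, and with $\lambda=2^{-C\beta d}$. Let $k'=d^Ck$, $D_0=d^C$ and $\pi=(k')^{1-\beta}/16$. Put mass $1-\pi$ on one point of $S$, and spread the rest uniformly over the other points.

Each covariance is a rank-one matrix plus $\pi$ times a matrix of trace at most $D_0^2$. So $\mu_1\le D_0^2$, and
$$
\mu_{j+1}\le\pi D_0^2/j\le D_0^2j^{-\beta}\qquad(j\le k').
$$
For $k'<j\le2^{Cd}$, thinness gives $\mu_{j+1}\le\lambda\le j^{-\beta}$. Hence every labeling of $S$ gives an admissible distribution when $c$ is large enough.

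We have $n\pi\le k^2/16\le(|S|-1)/2$, so each low-mass point is absent from the sample with probability at least $1/2$. For a uniformly random labeling, every learner therefore has expected error at least $\pi/4$. This is $n^{-(\beta-1)/(\beta+1)}$ up to a polylogarithmic factor. ∎

### D.4 Proof of Corollary 2

Take the constant $C$ of Theorem 3 to be an integer at least 2. Let $d$ be large and even, let $k$ be the power of two in $[8d,16d)$, and put $\Gamma=2^{d/2}/k$ and $L=2d^C$. Apply Theorem 3 with $\lambda=2^{-L/2}$. Pad the networks to depth $L$ and divide their outputs by $d^C\Gamma$. With $S$ as the sample, they satisfy all the stated conditions.

A ReLU architecture with $w$ parameters has VC-dimension $O(w^2\log w)$ [Bartlett et al., 2019]. There are at most $2^w$ layered architectures with at most $w$ parameters. For $w\le2^{d/10}$, the Sauer–Shelah lemma shows that together they produce $2^{o(2^d)}$ sign patterns on $S$.

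A uniformly random labeling agrees with a fixed pattern on more than three quarters of $S$ with probability at most $e^{-|S|/8}\le e^{-2^d/32}$. So some labeling disagrees with every one of these patterns on at least a quarter of $S$. Its network satisfies
$$
\|\hat f-f^\sharp\|_n\ge\frac1{2d^C\Gamma}\ge2^{-d}\ge2^{L/5}\sqrt\lambda
$$
for every $f^\sharp$ with at most $2^{d/10}$ parameters. Any $c<1/C$ now gives the claim for large $d$. ∎
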